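# Primal-dual convergence of the inertial gradient penalty method: square-root penalty growth and polyhedral constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial gradient penalty method for minimizing a smooth convex function subject to $Ax-b\in Q$. The penalty is the squared distance to the closed convex set $Q$, and the step sizes are a sufficiently small multiple of the reciprocals of the penalty parameters $\beta_n$. We ask whether the last iterates deliver a Karush–Kuhn–Tucker pair whenever one exists. Suppose that $\beta_n$ increases regularly to infinity with bounded increments. Then the iterates converge weakly on all such problems if and only if $\lim\beta_n/\sqrt n>0$. The scaled residuals converge strongly to the multiplier of least norm on all such problems if and only if $\lim\beta_n/\sqrt n<+\infty$. Thus square-root growth, which the usual Fenchel conjugate condition excludes, is the only growth that guarantees both. For faster growth and semialgebraic $Q\subseteq\mathbb R^m$, the multiplier is always recovered if and only if $Q$ is polyhedral. This covers support vector machines.

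**Key Words.** penalization, inertial algorithm, Lagrange multiplier, last iterate, polyhedral set

**AMS subject classification.** 65K05, 90C25, 90C46

## 1 Introduction and preliminaries

Let $H$ and $G$ be real Hilbert spaces and $f:H\to\mathbb R$ a convex function with $L_f$-Lipschitz continuous gradient. Given a bounded linear operator $A:H\to G$, a vector $b\in G$ and a nonempty closed convex set $Q\subseteq G$, we consider the problem
$$\min\{f(x):Ax-b\in Q\}.\tag{1}$$
Its feasible set, when nonempty, is $\operatorname{argmin}g$, where
$$g(x):=\tfrac12\|r(x)\|^2,\qquad r(x):=(I-\operatorname{proj}_Q)(Ax-b).$$
The gradient $\nabla g=A^*r$ is $\|A\|^2$-Lipschitz continuous.

A *KKT pair* is a pair $(\bar x,y)$ with $y\in N_Q(A\bar x-b)$ and $\nabla f(\bar x)+A^*y=0$, where $N_Q$ is the normal cone. If one exists, the KKT pairs form a product $\mathcal S\times\mathcal M$ of the solution set and the closed convex set of multipliers. We denote by $f_*$ the optimal value and by $\bar y$ the element of least norm of $\mathcal M$.

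Following Attouch and Czarnecki [2] and Peypouquet [12], Boţ, Csetnek and Nimana [7] proposed an inertial method for minimizing $f$ over $\operatorname{argmin}g$. They applied it to support vector machines with a penalty of the above form. We take their method with the step sizes of [7, Remark 12] and record one additional vector.

**Algorithm 1** *Initialization: Fix $\alpha\in[0,1)$, $\gamma>0$, positive numbers $\{\beta_n\}_{n=0}^\infty$ and $x_0,x_1\in H$. Put $s:=(1-\alpha)\gamma$ and $\lambda_n:=s/\beta_n$.*

*Iterative step: For $n\ge1$ compute*
$$u_n:=\beta_nr(x_n),\qquad x_{n+1}:=x_n+\alpha(x_n-x_{n-1})-\lambda_n\big(\nabla f(x_n)+A^*u_n\big).$$

We call (1) *admissible* if it has a KKT pair and $\gamma\|A\|^2<2$. This is the range of $\gamma$ used in [7].

The convergence proof in [7] rests on the condition
$$\sum_{n=1}^\infty\lambda_n\beta_n\Big[g^*\Big(\frac p{\beta_n}\Big)-\sigma_{\operatorname{argmin}g}\Big(\frac p{\beta_n}\Big)\Big]<+\infty\quad\forall p\in\operatorname{ran}N_{\operatorname{argmin}g},\tag{2}$$
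where $g^*$ is the Fenchel conjugate and $\sigma$ the support function. Since $g\le\frac12\|A\|^2\operatorname{dist}^2(\cdot,\operatorname{argmin}g)$, condition (2) forces $\sum\beta_n^{-2}<+\infty$ unless every point is feasible. For $\beta_n$ of order $n^q$ this means $q>1/2$.

The vector $u_n$ occupies the place of a Lagrange multiplier, so it is natural to ask whether $(x_n,u_n)$ converges to a KKT pair. For parameters satisfying Assumption 2 below, Theorem 7 and Proposition 10 give the following answer. Here "always" means for all admissible problems and all starting points.

| $\lim\beta_n/\sqrt n$ | $x_n$ converges weakly to a solution | $u_n$ converges strongly to $\bar y$ |
|---|---|---|
| $0$ | can fail, with $x_n$ unbounded | always |
| in $(0,+\infty)$ | always | always |
| $+\infty$ | always | can fail, with $u_n$ unbounded |

The positive statements need no constraint qualification, error bound, compactness or averaging. In the last row, which contains every choice satisfying (2), the geometry of $Q$ decides: among semialgebraic sets, multiplier convergence characterizes the polyhedral ones (Theorem 13). It can fail in $\mathbb R^3$ under Slater's condition and all hypotheses of [7] (Proposition 14).

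Recent primal analyses of such methods retain conditions of type (2), see [6, 13]. For the nonaccelerated method, with $g$ of quadratic growth and $1/2<q<1$, it is shown in [6] that the iterates converge weakly, $g(x_n)=o(1/n)$ and $|f(x_n)-f_*|=o(n^{q-1})$.

Square-root growth is familiar from single-loop conditional gradient penalty methods, where it gives $O(n^{-1/2})$ bounds for the objective error and the infeasibility on bounded domains [16, 17]. Accelerated penalty schemes have faster bounds [15]. Our subject is the convergence of the primal and dual sequences, and we do not claim a better complexity.

Multiplier selection along paths of exact penalized minimizers is classical [3]. The closest algorithmic result that we know is due to Alvarez, Carrasco and Champion [1]. They derive dual convergence from primal convergence, Slater's condition and a condition on the generated objective values, and apply this to proximal penalty methods. Here the method is explicit, and both convergence properties are derived from the parameters.

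## 2 Convergence analysis

Throughout this section, problem (1) is admissible and the following assumption holds.

**Assumption 2**

*(I) The sequence $\{\beta_n\}$ is strictly increasing and unbounded, and $\sup_n(\beta_n-\beta_{n-1})<+\infty$.*

*(II) The sequence $\kappa_n:=\beta_n(\beta_n-\beta_{n-1})$ is eventually monotone. Its limit is denoted by $\kappa\in[0,+\infty]$.*

**Remark 3** Put $\tau_n:=\sum_{k=1}^n1/\beta_k$ and $\varepsilon_n:=\kappa_n/\beta_n^2=1-\beta_{n-1}/\beta_n$. By (I), $\tau_n\to+\infty$ and $\varepsilon_n\to0$. Since $\prod_{k\le n}(1-\varepsilon_k)=\beta_0/\beta_n\to0$, we also have $\sum\varepsilon_n=+\infty$. The Stolz–Cesàro theorem gives
$$\beta_n^2/n\to2\kappa,\qquad\beta_n/\tau_n\to\kappa.\tag{3}$$
The rows of the table therefore correspond to $\kappa=0$, $0<\kappa<+\infty$ and $\kappa=+\infty$. Examples are given in Remark 9.

With $\Omega_n:=f+\beta_ng$, define
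$$D(x):=f(x)-f_*+\langle\bar y,r(x)\rangle,\qquad J_n(x):=\beta_n\big(\Omega_n(x)-f_*\big)+\tfrac12\|\bar y\|^2.$$
We prepare the main theorem with three lemmas. Part (ii) of the first is a form of the device that compensates for the increase of the penalty in homotopy methods [15, 16, 17].

**Lemma 4** *Let $\bar x\in\mathcal S$ and $x\in H$.*

*(i) We have $D(x)\ge f(x)-f(\bar x)-\langle\nabla f(\bar x),x-\bar x\rangle\ge0$ and*
$$J_n(x)=\beta_nD(x)+\tfrac12\|\beta_nr(x)-\bar y\|^2.\tag{4}$$

*(ii) For all $n\ge1$,*
$$\frac{J_n(x)-J_{n-1}(x)}{\beta_n-\beta_{n-1}}\le f(x)-f_*+2\beta_ng(x)\le\langle\nabla\Omega_n(x),x-\bar x\rangle.$$

*(iii) Let $T$ be the tangent cone to $Q$ at $A\bar x-b$ and*
$$j(w):=\langle\nabla f(\bar x),w\rangle+\tfrac12\operatorname{dist}^2(Aw,T)+\tfrac12\|\bar y\|^2.$$
*Then $J_n(\bar x+w/\beta_n)\to j(w)$ for every $w\in H$, and $\inf j=0$.*

**Proof.** Put $\bar\pi:=A\bar x-b$ and $\pi:=\operatorname{proj}_Q(Ax-b)$, so that $A(x-\bar x)=r(x)+\pi-\bar\pi$.

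(i) Since $\nabla f(\bar x)=-A^*\bar y$, the two sides of the first inequality differ by $\langle\bar y,\bar\pi-\pi\rangle\ge0$. The second inequality is convexity, and (4) follows by expanding the square.

(ii) The quotient equals $f(x)-f_*+(\beta_n+\beta_{n-1})g(x)$, which gives the first inequality. The second follows from the convexity of $f$ and
$$\langle\nabla g(x),x-\bar x\rangle=\|r(x)\|^2+\langle r(x),\pi-\bar\pi\rangle\ge2g(x).$$

(iii) The sets $\beta_n(Q-\bar\pi)$ increase, and their union is dense in $T$. Hence
$$\beta_n\|r(\bar x+w/\beta_n)\|=\operatorname{dist}\big(Aw,\beta_n(Q-\bar\pi)\big)\to\operatorname{dist}(Aw,T),$$
which gives the limit. The function $\frac12\operatorname{dist}^2(\cdot,T)$ is continuous. Its conjugate equals $\frac12\|\cdot\|^2$ on $N_Q(\bar\pi)$ and $+\infty$ elsewhere. Fenchel–Rockafellar duality [4, Chapter 15] thus yields
$$\inf j=\tfrac12\|\bar y\|^2-\min_{y\in\mathcal M}\tfrac12\|y\|^2=0.\qquad\blacksquare$$

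Set $d_n:=x_n-x_{n-1}$ and $p_n:=\nabla\Omega_n(x_n)$. As is customary for the heavy ball method [8], we also use $z_n:=x_n+\frac\alpha{1-\alpha}d_n$. The iteration gives
$$p_n=\frac{\beta_n}s(\alpha d_n-d_{n+1}),\qquad z_{n+1}=z_n-\frac\gamma{\beta_n}p_n.\tag{5}$$
Fix $\bar x\in\mathcal S$ and put
$$\delta:=\frac14\Big(\frac1\gamma-\frac{\|A\|^2}2\Big)>0,\qquad\theta:=\frac\alpha{2s}+2\delta,\qquad h_n:=\frac{\|z_n-\bar x\|^2}{2\gamma},$$
$$v_n:=\beta_{n-1}\|d_n\|,\qquad V_n:=(v_n^2+v_{n+1}^2)^{1/2},\qquad W_n:=J_{n-1}(x_n)+\theta v_n^2\ge0.$$
The letters $c$ and $C$ denote positive constants independent of $n$, which may change from line to line.

**Lemma 5** *For all large $n$ we have $\|p_n\|\le CV_n$ and*
$$\beta_n^{-1}\langle p_n,x_n-\bar x\rangle\le h_n-h_{n+1}+C\beta_n^{-2}V_n^2,\tag{6}$$
$$W_{n+1}\le J_n(x_n)+\theta v_n^2,\tag{7}$$
$$W_{n+1}-W_n+\delta V_n^2\le\kappa_n(h_n-h_{n+1}).\tag{8}$$

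**Proof.** The bound on $p_n$ follows from (5) and $\beta_n/\beta_{n-1}\to1$. By (5) again,
$$h_n-h_{n+1}=\frac1{\beta_n}\langle p_n,z_n-\bar x\rangle-\frac\gamma{2\beta_n^2}\|p_n\|^2.\tag{9}$$
Since $\|z_n-x_n\|\le CV_n/\beta_n$, we obtain (6).

The descent lemma for $J_n$, together with (5), gives
$$J_n(x_{n+1})\le J_n(x_n)+\frac{\beta_n^2}s\langle\alpha d_n-d_{n+1},d_{n+1}\rangle+\frac12\Big(\|A\|^2+\frac{L_f}{\beta_n}\Big)v_{n+1}^2.$$
Using $2\langle d_n,d_{n+1}\rangle\le\|d_n\|^2+\|d_{n+1}\|^2$ and $(1-\alpha)/s=1/\gamma$, we get
$$W_{n+1}\le J_n(x_n)+\theta v_n^2-\big(2\delta-o(1)\big)V_n^2.\tag{10}$$
This proves (7). By Lemma 4(ii) and (6),
$$J_n(x_n)-J_{n-1}(x_n)\le\kappa_n(h_n-h_{n+1})+C\varepsilon_nV_n^2.$$
Adding this to (10) proves (8), since $\varepsilon_n\to0$. ■

Put $m_n:=\kappa_n$ if $\{\kappa_n\}$ is eventually nondecreasing, and $m_n:=1$ otherwise. In both cases $m_n$ is eventually nondecreasing, $\rho_n:=\kappa_n/m_n$ is eventually nonincreasing, and $c\le m_n\le C\beta_n$. Define
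$$\omega_n:=W_n/m_n,\qquad\Gamma_n:=\omega_n+\rho_nh_n.$$

**Lemma 6**

*(i) The sequence $\{\Gamma_n\}$ converges, $\sum V_n^2/m_n<+\infty$ and $d_n\to0$.*

*(ii) $\omega_n\to0$.*

*(iii) If $\bar y=0$ or $\sum\beta_n^{-2}<+\infty$, then $\sum D(x_n)/\beta_n<+\infty$.*

**Proof.** (i) For large $n$, inequality (8) gives
$$0\le\Gamma_{n+1}\le W_{n+1}/m_n+\rho_nh_{n+1}\le\Gamma_n-\delta V_n^2/m_n.$$
This proves the first two claims. Moreover, $\|d_n\|^2\le Cm_n/\beta_{n-1}^2\to0$.

(ii) By (i) and the boundedness of $\{\rho_n\}$,
$$1+\|z_n-\bar x\|+\|x_n-\bar x\|\le C\rho_n^{-1/2}.\tag{11}$$
Put
$$e_n:=\frac{V_n}{\sqrt{m_n\varepsilon_n}}=\frac{\beta_nV_n}{m_n\sqrt{\rho_n}}.$$
Then $\sum\varepsilon_ne_n^2<+\infty$, and hence $\liminf e_n=0$ by Remark 3. From (8), (9) and (11) we obtain, for large $n$,
$$\omega_{n+1}-\omega_n\le\rho_n(h_n-h_{n+1})\le C\sqrt{\rho_n}\,V_n/\beta_n=C\varepsilon_ne_n.\tag{12}$$

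Fix $\eta>0$. By Lemma 4(iii) there is $w$ with $j(w)<\eta\inf_nm_n$. Convexity gives
$$J_n(x_n)\le J_n(\bar x+w/\beta_n)+\beta_n\langle p_n,x_n-\bar x-w/\beta_n\rangle.$$
Combining this with (7), (11) and $v_n^2/m_n\to0$, we find, for large $n$,
$$\omega_{n+1}\le\eta+Ce_n.\tag{13}$$
If $\omega_{n+1}>2\eta$, then $e_n\ge\eta/C$. With $[t]_+:=\max\{t,0\}$, inequality (12) therefore implies, for all large $n$,
$$[\omega_{n+1}-2\eta]_+\le[\omega_n-2\eta]_++C\eta^{-1}\varepsilon_ne_n^2.$$
The last term is summable, so $[\omega_n-2\eta]_+$ converges. Its limit is zero by (13) and $\liminf e_n=0$. As $\eta$ was arbitrary, $\omega_n\to0$.

(iii) By Lemma 4(ii),
$$\langle p_n,x_n-\bar x\rangle\ge D(x_n)-\langle\bar y,r(x_n)\rangle+\beta_n\|r(x_n)\|^2\ge D(x_n)-\frac{\|\bar y\|^2}{4\beta_n}.$$
Insert this into (6) and sum, using (i) and $m_n\le C\beta_n^2$. ■

**Theorem 7** *Let (1) be admissible and let Assumption 2 hold. Then $f(x_n)\to f_*$ and $r(x_n)\to0$. Moreover:*

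*(i) If $\kappa>0$, then $\{x_n\}$ converges weakly to a point of $\mathcal S$.*

*(ii) If $\kappa<+\infty$, then $\{u_n\}$ converges strongly to $\bar y$, and*
$$\beta_n\big(f(x_n)-f_*\big)\to-\|\bar y\|^2,\qquad\beta_n^2g(x_n)\to\tfrac12\|\bar y\|^2,\qquad\sum_{n=1}^\infty\|\nabla f(x_n)+A^*u_n\|^2<+\infty.$$

**Proof.** Lemma 6(ii) and (4) give
$$\beta_{n-1}D(x_n)+\tfrac12\|\beta_{n-1}r(x_n)-\bar y\|^2=o(m_n).\tag{14}$$
Since $m_n\le C\beta_n$, it follows that $D(x_n)\to0$ and $r(x_n)\to0$. Hence $f(x_n)\to f_*$.

(i) Here $\rho_n$ has a positive limit, so $h_n$ converges by Lemma 6. As $d_n\to0$, the limit of $\|x_n-\bar x\|$ exists for every $\bar x\in\mathcal S$. By weak lower semicontinuity of $f$ and $g$, every weak sequential cluster point lies in $\mathcal S$. These two properties imply weak convergence by Opial's lemma [11].

(ii) Here $\{m_n\}$ is bounded, so (14) gives $u_n\to\bar y$ and $\beta_nD(x_n)\to0$. The two limits follow from
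$$\beta_n(f(x_n)-f_*)=\beta_nD(x_n)-\langle\bar y,u_n\rangle,\qquad\beta_n^2g(x_n)=\tfrac12\|u_n\|^2.$$
The series converges by Lemma 6(i), since $\|p_n\|\le CV_n$. ■

For polyhedral sets, dual convergence needs no restriction on $\kappa$. We use a theorem of Robinson [14, Proposition 1]. If the graph of a multifunction $\Phi$ between Euclidean spaces is a finite union of polyhedra, then there is $\mu>0$ such that $\Phi(v)\subseteq\Phi(0)+\mu\|v\|\mathbb B$ for all $v$ near $0$. Here $\mathbb B$ is the closed unit ball.

**Theorem 8** *Let (1) be admissible and let Assumption 2 hold. If $G$ is finite-dimensional and $Q$ is polyhedral, then $u_n\to\bar y$.*

**Proof.** By Theorem 7 we may assume that $\kappa=+\infty$, and we take for $\bar x$ the weak limit of $\{x_n\}$. Let $P$ be the orthogonal projection onto the finite-dimensional space $E:=\operatorname{ran}A^*$. Then $AP=A$, $\nabla f(\bar x)\in E$ and $P(x_n-\bar x)\to0$.

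Put $w_n:=\beta_nP(x_n-\bar x)$ and $\Delta_n:=w_n-w_{n-1}$. Near $A\bar x-b$ the set $Q$ coincides with $A\bar x-b+T$. Hence $u_n=(I-\operatorname{proj}_T)(Aw_n)$ for large $n$, and then
$$j(w_n)=\tfrac12\|u_n-\bar y\|^2-\langle\bar y,\operatorname{proj}_T(Aw_n)\rangle\ge\tfrac12\|u_n-\bar y\|^2.\tag{15}$$

By Lemma 4(i) and the smoothness and convexity of $f$,
$$\|\nabla f(x_n)-\nabla f(\bar x)\|^2\le2L_fD(x_n)\to0.$$
Thus $Pp_n=\nabla j(w_n)+o(1)$. Since the increments of $\beta_n$ are bounded, we also have $\beta_nPd_n=\Delta_n+o(1)$ and $\beta_nPd_{n+1}=\Delta_{n+1}+o(1)$. Consequently, (5) becomes
$$\Delta_{n+1}=\alpha\Delta_n-s\nabla j(w_n)+o(1).\tag{16}$$
Let $\mathcal E_n:=j(w_n)+\theta\|\Delta_n\|^2$. As $\nabla j$ is $\|A\|^2$-Lipschitz continuous, the computation leading to (10) gives
$$\begin{aligned}\mathcal E_{n+1}&\le\mathcal E_n-2\delta\big(\|\Delta_n\|^2+\|\Delta_{n+1}\|^2\big)+o(1)\|\Delta_{n+1}\|\\&\le\mathcal E_n-c\big(\|\Delta_n\|^2+\|\nabla j(w_n)\|^2\big)+o(1),\end{aligned}$$
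where the second step uses Young's inequality and (16).

The map $\nabla j:E\to E$ is piecewise affine, so Robinson's theorem applies to its inverse. If $w\in E$ and $\|\nabla j(w)\|$ is below a fixed threshold, then $w$ lies within distance $\mu\|\nabla j(w)\|$ of a minimizer of $j$. Convexity and $\inf j=0$ then give $j(w)\le\mu\|\nabla j(w)\|^2$. Therefore $\|\nabla j\|^2\ge c\min\{1,j\}$ on $E$, and
$$\mathcal E_{n+1}\le\mathcal E_n-c\min\{1,\mathcal E_n\}+o(1).$$
Fix $\eta\in(0,1)$. For large $n$, the sequence drops by at least $c\eta/2$ whenever $\mathcal E_n\ge\eta$, and $\mathcal E_{n+1}\le2\eta$ otherwise. Hence $\mathcal E_n\to0$, and (15) finishes the proof. ■

We close the section with examples of parameters.

**Remark 9** The choice in [7, Remark 12] has the form $\beta_n=c_1+c_2n^q$ with $c_1,c_2>0$. For $q\in(0,1]$ it satisfies Assumption 2. Part (I) is clear, and (II) holds because logarithmico-exponential functions are eventually monotone [9]. The value of $\kappa$ is $0$, $c_2^2/2$ or $+\infty$ according as $q<1/2$, $q=1/2$ or $q>1/2$.

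The sequence $\beta_n=\sqrt{(n+2)\log(n+2)}$ also satisfies Assumption 2. It has $\kappa=+\infty$ although $\sum\beta_n^{-2}=+\infty$. The threshold for dual convergence is therefore different from the summability threshold in (2).

## 3 Necessity of the hypotheses

The first result supplies the negative entries of the table. It does not use Assumption 2, so no irregular nondecreasing sequence can avoid square-root growth either.

**Proposition 10** *Let $\{\beta_n\}$ be positive and nondecreasing. Take $H=G=\ell^2$, $Q=\{0\}$, $b=0$, the diagonal operator $A$ with entries $\gamma^{-1/2}2^{-i}$ for $i\ge0$, and $f(x)=-\langle y,Ax\rangle$ with $y\in\ell^2$. These problems are admissible.*

*(i) If $\{x_n\}$ is bounded for every $y$ when $x_0=x_1=0$, then $\inf_{n\ge1}\beta_n/\sqrt n>0$.*

*(ii) If $\{u_n\}$ is bounded for every $x_0=x_1$ when $y=0$, then $\sup_{n\ge1}\beta_n/\sqrt n<+\infty$.*

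**Proof.** We have $\gamma\|A\|^2=1$, and $(0,y)$ is a KKT pair. We use the following observation. If $t_0=t_1$ and $t_{k+1}-t_k=\alpha(t_k-t_{k-1})+s\xi_k$ with $\xi_1,\dots,\xi_n\ge0$, then
$$s\sum_{k=1}^n\xi_k\le t_{n+1}-t_1\le\gamma\sum_{k=1}^n\xi_k.\tag{17}$$
Fix $N\ge1$. Below, $a$ is a diagonal entry of $A$ and $t_k$ is the corresponding coordinate of $x_k$. The constants $c$ do not depend on $N$.

(i) Since $\beta_N\tau_N\ge N$, we can choose $a$ with $\frac18<\gamma a^2\beta_N\tau_N\le\frac12$. Let $y$ be the corresponding unit vector, so that $\xi_k=a(1/\beta_k-at_k)$. Induction with (17) gives
$$0\le at_k\le\frac1{2\beta_N},\qquad\frac a{2\beta_k}\le\xi_k\le\frac a{\beta_k}\qquad(1\le k\le N).$$
Hence $t_{N+1}\ge sa\tau_N/2\ge c\sqrt{\tau_N/\beta_N}\ge c\sqrt N/\beta_N$. The uniform boundedness principle, applied to the linear maps $y\mapsto x_{N+1}$, proves the claim.

(ii) Choose $a$ with $\frac18<\gamma a^2N\le\frac12$, and let $x_0=x_1$ be the corresponding unit vector. Applying (17) inductively to $1-t_k$, with $\xi_k=a^2t_k$, gives $\frac12\le t_k\le1$ for $k\le N$. Thus $\|u_N\|\ge a\beta_N/2\ge c\beta_N/\sqrt N$. Apply the same principle to the maps $x_1\mapsto u_N$. ■

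For the rest of the section, Assumption 2 holds with $\kappa=+\infty$. We construct an objective along which one coordinate converges very slowly while pushing a second coordinate alternately in both directions.

Put $\eta:=(1-\alpha)/100$. Since $\alpha(1+\eta)<1$ and $\beta_n/\tau_n\to+\infty$ by (3), we can choose positive numbers $\nu_1,\nu_2,\dots$ so small that:

(a) $\nu_{i+1}\le8^{-i}\nu_i$ for all $i$;

(b) $\tau_n\ge8^{-i}\nu_i^{-2}$ implies $\beta_n\ge8^{3i}\tau_n$;

(c) $\nu:=\sum_i\nu_i\le1$ and $\alpha\eta+\lambda_1\nu\le\eta/(1+\eta)$.

Let $\psi(0)=0$ and $\psi'(t)=\min\{[t]_+,1\}$, so that $(\psi')^2\le2\psi$. Define
$$\phi_+(a):=\sum_{i\text{ even}}\nu_i\psi(a-2^{-i}),\qquad\phi_-(a):=\sum_{i\text{ odd}}\nu_i\psi(a-2^{-i}),$$
$$F(a,t):=\psi\big(\phi_+(a)-t\big)+\psi\big(\phi_-(a)+t\big).$$
The function $F$ is convex and nonnegative, and $F(a,0)=0$ exactly when $a\le0$. Its gradient is $6$-Lipschitz continuous, because $\psi'$ and $\phi_\pm'$ are $1$-Lipschitz with values in $[0,1]$.

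**Lemma 11** *Let real sequences satisfy $a_0=a_1=1$ and*
$$\begin{aligned}a_{n+1}&=a_n+\alpha(a_n-a_{n-1})-\lambda_n\partial_aF(a_n,t_n),\\t_{n+1}&=t_n+\alpha(t_n-t_{n-1})-\lambda_n\big(\partial_tF(a_n,t_n)+R_n\big).\end{aligned}$$
*Suppose that $t_n\to0$ and $\sum F(a_n,t_n)/\beta_n<+\infty$. Then neither $\sqrt{\beta_n}\max\{t_n,R_n\}$ nor $\sqrt{\beta_n}\max\{-t_n,-R_n\}$ is bounded above.*

**Proof.** We have $0\le\partial_aF\le\nu[a]_+$. By (c) and induction,
$$a_n>0,\qquad0\le a_{n-1}-a_n\le\eta a_n.$$
Thus $a_n$ converges. Since $\liminf F(a_n,t_n)=0$, its limit is $0$. Put $\hat a_n:=a_n+\frac\alpha{1-\alpha}(a_n-a_{n-1})$ and define $\hat t_n$ in the same way. Then $0.98\,a_{n-1}\le\hat a_n\le a_n$ and, as in (5),
$$\hat a_n-\hat a_{n+1}=\frac\gamma{\beta_n}\partial_aF(a_n,t_n),\qquad\hat t_n-\hat t_{n+1}=\frac\gamma{\beta_n}\big(\partial_tF(a_n,t_n)+R_n\big).\tag{18}$$

For $i\ge2$, let $n_1,n_2,n_3$ be the first indices at which $2^ia_n$ is at most $2$, $\frac74$, $\frac32$, respectively. Put $I_1:=[n_1,n_2)$ and $I_2:=[n_2,n_3)$. The bounds on $\hat a_n$ give $\hat a_{n_k}-\hat a_{n_{k+1}}\ge2^{-i}/5$ for $k=1,2$.

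For $n\ge n_1$, only terms of index at least $i$ contribute to $\phi_\pm(a_n)$ and $\phi'_\pm(a_n)$. Hence $\partial_aF\le2\nu_i\sqrt{2F}$ at $(a_n,t_n)$. By (18), the Cauchy–Schwarz inequality and the summability hypothesis,
$$2^{-i}\le C\nu_i\Big(\sum_{n\in I_k}\frac1{\beta_n}\Big)^{1/2},$$
with $C$ independent of $i$. For large $i$ it follows that
$$\sum_{n\in I_k}\frac1{\beta_n}\ge8^{-i}\nu_i^{-2}\qquad(k=1,2).\tag{19}$$
The case $k=1$ and (b) show that $\beta_n^{-1/2}\le8^{-i}\nu_i$ on $I_2$.

Suppose that $\max\{t_n,R_n\}\le M\beta_n^{-1/2}$ for all $n$, where $M>0$, and let $i$ be large and even. On $I_2$ we have $\phi_+(a_n)\ge4^{-i}\nu_i/8$ and $\phi_-(a_n)\le\nu_{i+1}\le8^{-i}\nu_i$. Therefore
$$\begin{aligned}-\partial_tF(a_n,t_n)-R_n&=\psi'\big(\phi_+(a_n)-t_n\big)-\psi'\big(\phi_-(a_n)+t_n\big)-R_n\\&\ge\nu_i\big(4^{-i}/8-(1+3M)8^{-i}\big)\ge8^{-i}\nu_i.\end{aligned}$$
By (18) and (19), $\hat t_{n_3}-\hat t_{n_2}\ge\gamma\,64^{-i}/\nu_i$. By (a), this tends to $+\infty$ with $i$, contradicting $\hat t_n\to0$. The second claim follows in the same way with odd $i$. ■

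**Lemma 12** *Let $Q\subseteq\mathbb R^m$ be nonempty, closed, convex and semialgebraic, but not polyhedral. There are $z\in Q$, $w\ne0$ and $c,C>0$ such that $ct^2\le\operatorname{dist}(z+tw,Q)\le Ct^2$ for all $t$ near $0$.*

**Proof.** Working in the affine hull, we may assume that $Q$ has interior points. Its boundary is then a semialgebraic topological hypersurface. It has a finite stratification into connected smooth manifolds [5, Section 9.1]. The strata of dimension $m-1$ are open in the boundary, and their union is dense in it.

Suppose that each of these strata lies in a hyperplane. These finitely many hyperplanes support $Q$ and cover its boundary. Every segment from an interior point to a point outside $Q$ crosses one of them. So $Q$ is the intersection of the corresponding half-spaces, a contradiction.

Hence some stratum has a nonconstant normal, and its second fundamental form is nonzero at some point $z$. In orthonormal coordinates centered at $z$, the set $Q$ is locally the epigraph of a smooth convex function $\chi$ with $\chi(0)=0$, $\nabla\chi(0)=0$ and $\langle\nabla^2\chi(0)w,w\rangle>0$ for some tangent vector $w$. As $\chi$ is locally Lipschitz, $\operatorname{dist}(z+tw,Q)$ is comparable to $\chi(tw)$, and thus to $t^2$. ■

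**Theorem 13** *Fix $\alpha\in[0,1)$, $\gamma>0$ and $\{\beta_n\}$ satisfying Assumption 2 with $\kappa=+\infty$. For a nonempty closed convex semialgebraic set $Q\subseteq\mathbb R^m$, the following are equivalent:*

*(i) $Q$ is polyhedral;*

*(ii) $u_n\to\bar y$ for every admissible problem with this set $Q$ and all starting points;*

*(iii) $\{u_n\}$ is bounded for every admissible problem with this set $Q$ and $H=\mathbb R^2$, and all starting points.*

**Proof.** Theorem 8 gives (i)⇒(ii), and (ii)⇒(iii) is clear.

Suppose that $Q$ is not polyhedral. Take $z,w$ from Lemma 12, with $w$ scaled so that $\gamma\|w\|^2<2$. Let $f:=F$, $A(a,t):=tw$, $b:=-z$ and $x_0=x_1:=(1,0)$. The origin is a solution with multiplier $\bar y=0$. So the problem is admissible, and $D=F$.

The convex function $\varrho(t):=\operatorname{dist}(z+tw,Q)$ vanishes only at $0$. Writing $x_n=(a_n,t_n)$, we get $t_n\to0$ from Theorem 7. By Lemma 6(iii), the hypotheses of Lemma 11 hold with $R_n=\beta_n\varrho(t_n)\varrho'(t_n)$. For small $t\ne0$, convexity gives $|\varrho'(t)|\le\varrho(2t)/|t|\le C|t|$.

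If $\|u_n\|=\beta_n\varrho(t_n)$ were bounded, we would have $t_n=O(\beta_n^{-1/2})$ and then $R_n=O(\beta_n^{-1/2})$. This contradicts Lemma 11, so (iii) fails. ■

The problem just constructed is not strictly feasible. The next result shows that Slater's condition does not restore convergence.

**Proposition 14** *Let Assumption 2 hold, with $\sum\beta_n^{-2}<+\infty$ and $\gamma<1$. Put $Q_0:=\{(t,\zeta):\zeta\ge[t]_+^2\}$ and consider, on $H=\mathbb R^3$,*
$$f(a,t,\zeta):=F(a,t)+\tfrac12(1+\zeta)^2,\quad A(a,t,\zeta):=\big((t,\zeta),(-t,\zeta)\big),\quad b:=0,\quad Q:=Q_0\times Q_0.$$
*This problem is admissible and satisfies Slater's condition and (2). For $x_0=x_1=(1,0,0)$, the sequence $\{x_n\}$ converges but $\{u_n\}$ does not.*

Here $f\ge0$, $L_f=6$ and $\|A\|^2=2$, independently of the numbers $\nu_i$. The parameters of [7, Remark 12] with $q\in(\frac12,1)$ can therefore be chosen first, and all hypotheses of [7] then hold.

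**Proof.** By (3), we indeed have $\kappa=+\infty$. The feasible set is $\{\zeta\ge t^2\}$, and $A(0,0,1)\in\operatorname{int}Q$. We have $\mathcal S=(-\infty,0]\times\{0\}\times\{0\}$, and $((0,-\frac12),(0,-\frac12))$ is a multiplier.

For $t\ge0$, the projection of $(t,\zeta)$ onto $Q_0$ has a nonnegative first coordinate and so lies in $\{\zeta\ge t^2\}$. By symmetry, $g\ge\frac12\operatorname{dist}^2(\cdot,\operatorname{argmin}g)$. Hence $g^*\le\sigma_{\operatorname{argmin}g}+\frac12\|\cdot\|^2$, which gives (2). By Theorem 7, $x_n=(a_n,t_n,\zeta_n)$ converges to a point of $\mathcal S$.

Let $t_n^\pm$ be the positive part of the first coordinate of $\operatorname{proj}_{Q_0}(\pm t_n,\zeta_n)$. The optimality conditions for these projections provide $\mu_n^\pm\ge0$ such that
$$u_n=\big(\mu_n^+(2t_n^+,-1),\ \mu_n^-(2t_n^-,-1)\big),$$
$$[\pm t_n]_+=t_n^\pm(1+2\mu_n^\pm/\beta_n),\qquad(t_n^\pm)^2\le\zeta_n+\mu_n^\pm/\beta_n,$$
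with equality in the last relation when $\mu_n^\pm>0$. Lemma 4(i) gives $D\ge F$. By Lemma 6(iii), Lemma 11 therefore applies with $R_n=2\mu_n^+t_n^+-2\mu_n^-t_n^-$.

Suppose that $u_n$ converges, and let $\mu^\pm:=\lim\mu_n^\pm$. Then $p_n$ converges. Its limit is $0$ by (5), because $\{z_n\}$ is bounded and $\tau_n\to+\infty$. The third coordinate gives $\mu^++\mu^-=1$.

Assume that $\mu^->0$, and let $n$ be large. If $t_n\le0$, then $t_n^+=0$. If $t_n>0$, then $t_n^-=0$, so $\zeta_n=-\mu_n^-/\beta_n<0$ and $(t_n^+)^2\le\mu_n^+/\beta_n$. In both cases $\max\{t_n,R_n\}\le C\beta_n^{-1/2}$, contradicting Lemma 11. If $\mu^+>0$, the same argument contradicts the second claim of that lemma. ■

The objective $F$ depends on the parameters and is not semialgebraic. We do not determine the thresholds for the smaller class in which $f$ is also semialgebraic.

## 4 Example: classification via support vector machines

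We finally apply Theorem 8 to the problem used for the experiments in [7, Section 3]. Let $(X_i,Y_i)\in\mathbb R^d\times\{-1,1\}$, $i=1,\dots,k$, be training data containing both labels, and let $C>0$ now denote the regularization parameter. The problem is
$$\min_{w,w_0,\xi}\ \tfrac12\|w\|^2+\tfrac C2\|\xi\|^2\quad\text{subject to}\quad Y_i(X_i^\top w+w_0)+\xi_i\ge1,\quad\xi_i\ge0\quad(i=1,\dots,k).$$
It has the form (1) with $Q=\mathbb R^{2k}_+$. As a feasible convex quadratic program that is bounded below, it has a solution $(\bar w,\bar w_0,\bar\xi)$ and a multiplier $-(\mu,\mu')$ with $\mu,\mu'\ge0$ (see [10]). The KKT conditions include
$$\bar w=\sum_{i=1}^k\mu_iY_iX_i,\qquad C\bar\xi=\mu+\mu',\qquad\mu_i'\bar\xi_i=0.$$
They force $\mu'=0$ and $\mu=C\bar\xi$. Also $\mu\ne0$, since otherwise $Y_i\bar w_0\ge1$ would hold for both labels.

Let $x_n=(w^n,w_0^n,\xi^n)$ be generated with the parameters of [7, Remark 12], for any $q\in(0,1)$. Theorem 8 gives
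$$\beta_n\big[1-\xi_i^n-Y_i(X_i^\top w^n+w_0^n)\big]_+\to\mu_i\quad(i=1,\dots,k),\qquad\beta_n^2g(x_n)\to\tfrac12\|\mu\|^2>0.$$
Thus the scaled constraint violations converge to the support vector coefficients. The constraint of every support vector, that is, of every $i$ with $\mu_i>0$, is violated at all sufficiently late iterations, and $g(x_n)$ has exact order $n^{-2q}$.

For the exponents $q=0.6$, $0.75$ and $0.9$ tested in [7], this guarantee depends on polyhedrality: by Theorem 13, it extends to no nonpolyhedral semialgebraic set $Q$. For $q=1/2$, Theorem 7 recovers a solution and the least-norm multiplier of every admissible problem.
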